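# Exact Attention from a Random Universal Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kannan, Bhattacharya, Kacham and Woodruff showed that, for attention with score function $f$, one set of $\Psi^f/\varepsilon$ keys contains every key to which any query gives attention at least $\varepsilon$. Here $\Psi^f$ is the largest possible sum of $f$-sensitivities. Their set ignores the small scores, which may carry all of the attention. We ask whether a small *random* set, still drawn before the query is known, can account for every score. Each query must place a probability distribution on the set, and its expectation must equal the true attention row exactly.

We prove that for every non-negative $f$, the worst-case number of keys needed is $\Theta(\Psi^f)$, with absolute constants. There is no error parameter and no logarithmic factor, and the set can be drawn in one pass. For $f(x)=|x|^p$ with $0<p\le 2$, the answer is exactly the head dimension $d$. This extends the Frenkel–Weiner theorem of quantum information theory, which covers $p=2$. We also give exact weights that can be computed from small memory, using the optimal order of keys for even powers and an expected $O((\Psi^f)^2\log 2\Psi^f)$ keys for every $f$.

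## 1 Introduction

An attention head holds an $n\times d$ key matrix $K$, a value matrix $V$, and a non-negative function $f$. It answers a query $q$ with $\sum_j A_j(q)V_j$, where

$$A_j(q)=\frac{f_j(q)}{Z(q)},\qquad f_j(q)=f(\langle K_j,q\rangle),\qquad Z(q)=\sum_{\ell=1}^n f_\ell(q).$$

For long contexts one would like to drop most keys before the queries arrive. Kannan et al. (2024) study this problem through the $f$-sensitivities $\sigma_j^f(K)=\sup_q A_j(q)$. Let $\Psi^f_n$ be the supremum of $\sum_j\sigma^f_j(K)$ over matrices with at most $n$ rows, and let $\Psi^f=\sup_n\Psi_n^f$. For $f(x)=|x|^p$ with $p\ge1$ one has $\Psi^f\le d^{\max(1,p/2)}$. For the Huber and Tukey functions, $\Psi_n^f=O(d\log n)$ (Musco et al., 2022).

The keys with sensitivity at least $\varepsilon$ form a *universal set* of size at most $\Psi^f_n/\varepsilon$. It contains every large score of every query, and the LevAttention mechanism of Kannan et al. attends only to it. However, this set may receive none of the attention. If $f(x)=x^2$ and $K$ consists of $n/d$ copies of each standard basis vector, it is empty once $n>d/\varepsilon$. Yet one uniformly random copy of each basis vector represents this $K$ perfectly on average. Kannan et al. also observe that models trained with randomly selected keys do about as well as those trained with their selection. This suggests the following definition.

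**Definition.** A random set $U\subseteq[n]$ is an *exact set* for $K$ if for every query $q$ there is a random probability vector $\pi(q)$, supported on $U$, such that
$$\mathbb E[\pi_j(q)]=A_j(q)\quad\text{for all } j\in[n].$$

The same random set must serve every query. The output $\sum_{j\in U}\pi_j(q)V_j$ is always a convex combination of retained values. For every $V$, and every $q$ chosen independently of the draw, its expectation is the true output. Averaging $h$ independent draws therefore gives mean squared error at most $\max_j\|V_j\|_2^2/h$. How small can an exact set be?

Query-oblivious attention coresets (Liberty et al., 2026; O. Cohen, 2026) are approximate, and they grow as the error shrinks. Sampling from the attention row (Lee et al., 2026) is exact, but it chooses the keys after seeing the query. Multi-objective sampling (E. Cohen, 2015) estimates the numerator and denominator of $A_j(q)$ without bias, but not their ratio.

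The closest results come from channel simulation. An exact set of size $m$ simulates the channel $q\mapsto j$ using $m$ messages and shared randomness. Rejection sampling achieves total variation error $\eta$ with $O(\sum_j\sigma_j^f(K)\cdot\log(1/\eta))$ messages (see Cao et al., 2022). At $\eta=0$, the cost of a general channel is not bounded by any function of its total sensitivity (Cubitt et al., 2011). The theorem of Frenkel and Weiner (2015), that $d$ classical messages simulate a $d$-level quantum system, gives exact sets of size $d$ for $f(x)=x^2$. Tensoring extends it to even powers. Frenkel (2022) treats certain norm balls and notes the lack of strong general theorems. His general upper bound is the dimension of the span of $f_1,\dots,f_n$, which can equal $n$ already for $f(x)=|x|$ and $d=2$.

### 1.1 Our Contributions

**Existence of an Exact Set.** The quantity that controls the large scores also controls exact sets, for every $f$.

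**Theorem 1.1.** *Let $f$ be any non-negative function. Every $n\times d$ matrix $K$ has an exact set with $|U|\le 403\,\Psi_n^f$ in every outcome. Conversely, every exact set for $K$ has $\mathbb E|U|\ge\sum_j\sigma_j^f(K)$. Hence the worst-case size is $\Theta(\Psi_n^f)$.*

The construction changes one step of LevAttention. When a key has small sensitivity, we toss a fair coin and either discard the key or double its multiplicity. When no such key remains, there are $O(\Psi^f)$ survivors. By a flow argument, they form an exact set provided that, for every query, each group of keys has a survivor with probability at least the group's share of the attention. We prove this through a lemma about fair games. The difficult case is a share very close to $1$, where the independence of the coins is not enough.

**Streaming and Distributed Environments.** A single pass of this procedure produces an exact set of at most $100\,\Psi^f$ keys, and it never stores more than $100\,\Psi^f+1$. The keys may also be split among servers (Section 3).

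**Exactly $d$ Keys for $p\le2$.** For small powers we find the optimal size.

**Theorem 1.2.** *Let $f(x)=|x|^p$ with $0<p\le2$, and let $K$ have rank $d$. Draw a $d$-element set $U$ with probability proportional to $|\det K_U|^p$. Then $U$ is exact.*

The matrix $K=I_d$ needs $d$ keys. For every $p>2$ and $d\ge2$, some matrices need more than $d$, and the worst case over all $n$ is $\Theta_p(d^{p/2})$.

**Finding the Weights for a Query.** The weights $\pi(q)$ in these two theorems come from a flow that depends on all of $K$, and we do not claim that they can be computed quickly. Section 5 gives exact weights that do not need the discarded keys. For even $p$ they use $O(d^{p/2})$ keys, which is optimal up to a factor depending on $p$. For general $f$ they use an expected $O((\Psi^f)^2\log2\Psi^f)$ keys.

The obvious rule is to reweight the retained scores and renormalize. We show that it attains relative bias $\varepsilon$ in every entry with $O(\Psi^f/\varepsilon)$ keys, but that it may need all $n$ keys to be exact.

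**Notation:** A query is a vector $q\ne0$ with $Z(q)>0$. We assume that one exists, so $\Psi_n^f\ge1$. In suprema we read $0/0$ as $0$. For $R\subseteq[n]$, let $K_R$ be the corresponding rows, $A_R=\sum_{j\in R}A_j$, and $Z_R=\sum_{j\in R}f_j$. For weights $w\ge0$, let $Z_w=\sum_jw_jf_j$. Running times count arithmetic operations.

## 2 Connection to Supply and Demand

We first remove the weights from the definition. This use of the supply–demand theorem is due to Frenkel and Weiner (2015).

**Lemma 2.1.** *A random set $U$ is exact if and only if*
$$\Pr[U\subseteq R]\le A_R(q)\quad\text{for every } R\subseteq[n]\text{ and every query }q.\tag{1}$$
*In that case $\mathbb E|U|\ge\sum_j\sigma_j^f(K)$.*

*Proof.* Suppose $U$ is exact. On the event $U\subseteq R$ we have $\sum_{j\in R}\pi_j(q)=1$, and taking expectations gives (1). Also $\Pr[j\in U]\ge\mathbb E[\pi_j(q)]=A_j(q)$ for every $q$, which gives the bound on $\mathbb E|U|$.

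Now assume (1) and fix $q$. Give each set $u\subseteq[n]$ the supply $\Pr[U=u]$, give each key $j$ the demand $A_j(q)$, and join $u$ to $j$ when $j\in u$. A family of sets with union $R$ has supply at most $\Pr[U\subseteq R]$. By (1), this is at most the demand of its neighborhood $R$. Supply and demand both total $1$, so by max-flow min-cut there is a coupling of $U$ with an index $J\sim A(q)$ such that $J\in U$. Take $\pi_j(q)=\Pr[J=j\mid U]$. ∎

Our upper bounds use the fact that $\Psi^f$ also controls reweighted keys.

**Lemma 2.2.** *For any finite list of keys and weights $w\ge0$, we have $\sum_j\sup_q w_jf_j(q)/Z_w(q)\le\Psi^f$. If the weights are integers with sum $W$, the sum is at most $\Psi_W^f$. Moreover, $\Psi^f_{2n}\le2\Psi_n^f$.*

*Proof.* For integer weights, repeat the $j$-th key $w_j$ times. Rational weights follow by scaling. For real weights, remove the keys of weight zero and fix a vector $q_j$ for each remaining key. The sum $\sum_jw_jf_j(q_j)/Z_w(q_j)$ is continuous in $w>0$, so it is at most $\Psi^f$. For the last claim, split the rows into two groups of at most $n$. Sensitivities can only increase within a group. ∎

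## 3 A Streaming Algorithm for Every $f$

Fix $0<\theta\le1/100$. We maintain a set $U$ with positive integer weights $w_j$. Call $j\in U$ *light* if
$$w_jf_j(q)\le\theta\sum_{\ell\in U}w_\ell f_\ell(q)\quad\text{for all }q\ne0.$$

**Algorithm 1.** Insert each arriving key into $U$ with weight $1$. Then, while $U$ contains a light key, take the first such key $j$ and toss a fair coin. On heads, double $w_j$. On tails, set $w_j=0$ and remove $j$.

For $f(x)=x^2$ this is an instance of the resparsification game of Kyng et al. (2017), who show that a threshold of order $1/\log d$ gives a spectral approximation with high probability. We need a constant threshold, an arbitrary $f$, and the exact inequality (1).

**Theorem 3.1.** *Algorithm 1 tosses at most $2n$ coins in expectation, and it has the following properties.*

1. *Between arrivals, $|U|\le\Psi_W^f/\theta\le\Psi^f/\theta$, where $W=\sum_{j\in U}w_j$. At the end, $\mathbb E[W]\le n$.*
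2. *The final set $U$ is exact.*
3. *For every query $q$, the final weights have $Z_w(q)>0$, and for every $j$,*
$$(1-3\theta)A_j(q)\le\mathbb E\left[\frac{w_jf_j(q)}{Z_w(q)}\right]\le(1+14\theta)A_j(q).$$

### 3.1 A property of fair games

Consider $n$ players with fortunes $y_\ell\ge0$. The initial fortunes $a_\ell$ sum to $1$, and $X=\sum_\ell y_\ell$ denotes the current total. At each step a strategy, which sees all earlier tosses, either stops or names a player with $y_\ell\le\theta X$. A fair coin then doubles that fortune or sets it to $0$. A step leaves at least a $1-\theta$ fraction of the total, so $X$ stays positive. Write $y(R)=\sum_{\ell\in R}y_\ell$, and similarly $a(R)$.

**Lemma 3.2.** *At the end of any such game with a bounded number of steps:*

*(a) $\Pr[\,y(R)=X\,]\le a(R)$ for every $R\subseteq[n]$.*

*(b) $(1-3\theta)a_j\le\mathbb E[y_j/X]\le(1+14\theta)a_j$ for every $j$.*

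*Proof.* Let the game have at most $H$ steps. Quantities without a time index refer to the end of the game.

For $a_j>0$, let $\Pr_j$ and $\mathbb E_j$ refer to the game in which player $j$ always gets heads and the other coins are fair. The likelihood ratio of $\Pr_j$ to $\Pr$ on a sequence of tosses is $y_j/a_j$. Hence, for every random variable $Y$,
$$\mathbb E[y_jY]=a_j\,\mathbb E_j[Y].\tag{2}$$
Players with $a_j=0$ stay at $0$ and contribute nothing below.

*Step 1: second moments.* Under $\Pr_j$, the fortunes $y_\ell$ with $\ell\ne j$ are martingales and $y_j$ is non-decreasing. Put
$$N_t=\sum_{\ell\ne j}(y_\ell(t)-a_\ell),\qquad X^*=\max_tX_t,\qquad B^2=\mathbb E_j[(X^*)^2].$$
Then $X_t=1+N_t+(y_j(t)-a_j)$.

A player who has been named at least once has $y_\ell\le2\theta X^*$, and any other player has $y_\ell=a_\ell$. In both cases,
$$y_\ell-a_\ell\le2\theta X^*\quad\text{and}\quad y_\ell^2-a_\ell^2\le2\theta X^*y_\ell.$$
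Only one fortune changes at each step, so
$$\mathbb E_j[N^2]=\sum_{\ell\ne j}\mathbb E_j[y_\ell^2-a_\ell^2]\le2\theta B^2.$$
Since $X^*\le1+\max_t|N_t|+2\theta X^*$, Doob's $L^2$ inequality gives $B\le1+2\sqrt{2\theta}\,B+2\theta B$. Thus $B\le1.44$, and
$$\mathbb E_j[N^2]\le4.2\,\theta,\qquad\mathbb E_j[y(S)]\le a(S)+3\theta\quad\text{for every }S\subseteq[n].\tag{3}$$

*Step 2: the negative moment.* Let $\Gamma$ be the supremum of $\mathbb E_j[1/X]$ over all games with at most $H$ steps, initial total $1$, and $a_j>0$. Then $1\le\Gamma\le(1-\theta)^{-H}$.

In any such game, let $\tau$ be the first time that $X_t\le1/2$, or the end of the game if there is no such time. Under $\Pr_j$ we have $X_\tau\ge\max(0.495,\,1+N_\tau)$. For all real $u$,
$$\frac1{\max(0.495,\,1+u)}\le1-u+2.1u^2.$$
For $u\ge-0.505$ this follows from $\frac1{1+u}=1-u+\frac{u^2}{1+u}$. As $u$ decreases further, the left side is constant and the right side grows.

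Optional stopping and (3) give $\mathbb E_j[N_\tau]=0$ and $\mathbb E_j[N_\tau^2]\le4.2\theta$. Therefore
$$\mathbb E_j[1/X_\tau]\le1+8.82\,\theta,\qquad{\Pr}_j[X_\tau\le\tfrac12]\le{\Pr}_j[N_\tau\le-\tfrac12]\le16.8\,\theta\le0.168.$$
If $X_\tau\le1/2$, the remaining play is a rescaled game of the same kind, so the conditional expectation of $1/X$ is at most $\Gamma/X_\tau$. Otherwise $X=X_\tau$. Hence
$$\mathbb E_j[1/X]\le1+8.82\,\theta+\frac{0.168}{0.495}(\Gamma-1).$$
Taking the supremum over games gives $0.66(\Gamma-1)\le8.82\,\theta$, so
$$\mathbb E_j[1/X]\le1+14\theta.\tag{4}$$
By Jensen's inequality and (3), $\mathbb E_j[1/X]\ge1/(1+3\theta)$. Part (b) now follows from (2).

*Step 3: part (a).* Let $r=a(R)$ and $T=[n]\setminus R$, and let $\mathcal E$ be the event $y(T)=0$. We must show $\Pr[\mathcal E]\le r$.

Suppose $r\ge3\theta$. Then (3) gives $\mathbb E_j[y(T)]\le1$. By (2) and Jensen's inequality,
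$$1-\Pr[\mathcal E]=\sum_{j\in T}\mathbb E\left[\frac{y_j}{y(T)};\,y_j>0\right]=\sum_{j\in T}a_j\,\mathbb E_j\left[\frac1{y(T)}\right]\ge1-r.$$

Suppose instead that $r<3\theta$. We always have $1\le2X^2+2(X-1)^2$, and on $\mathcal E$ we have $X=y(R)$. So
$$\frac{\mathbf 1_{\mathcal E}}X\le2y(R)+2\left(X-2+\frac1X\right).$$
By (3) and (4), the right side has $\mathbb E_j$-expectation at most $12\theta+34\theta<1$. Therefore
$$\Pr[\mathcal E]=\sum_{j\in R}\mathbb E\left[\frac{y_j\mathbf 1_{\mathcal E}}X\right]=\sum_{j\in R}a_j\,\mathbb E_j\left[\frac{\mathbf 1_{\mathcal E}}X\right]\le r.\qquad∎$$

### 3.2 Analysis of the algorithm

*Proof of Theorem 3.1.* Each toss removes a key with probability $1/2$, and at most $n$ keys are removed. So the expected number of tosses is at most $2n$.

When no key is light, every key of $U$ has weighted sensitivity greater than $\theta$, and Lemma 2.2 bounds $|U|$. Give weight $1$ to the keys that have not yet arrived. Each $w_j$ is then a non-negative martingale starting at $1$, so $\mathbb E[W]\le n$ by Fatou's lemma.

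Fix a query $q$ and put $y_\ell=w_\ell f_\ell(q)/Z(q)$, so that $a_\ell=A_\ell(q)$. A light key has $y_j\le\theta X$. The first $H$ tosses therefore form a game as in Lemma 3.2. The algorithm stops almost surely, so both parts of the lemma pass to the limit $H\to\infty$ by bounded convergence. Part (b) is property 3. Since $U\subseteq R$ implies $y(R)=X$, part (a) gives (1), and $U$ is exact. ∎

When $\Psi_n^f$ grows with $n$, we also need to control the total weight.

*Proof of Theorem 1.1.* The lower bound is in Lemma 2.1. For the upper bound, let $U_1,U_2$ be independent outputs of Algorithm 1 with $\theta=1/100$, each conditioned on $W\le2n$. This event has probability at least $1/2$. By Lemma 2.2, each set has at most $100\Psi^f_{2n}\le200\Psi_n^f$ elements.

Let $s=\sum_j\sigma_j^f(K)$. Let $U_3$ consist of $\lceil2s\rceil$ further independent draws from the distribution $\sigma_j^f(K)/s$. The union $U=U_1\cup U_2\cup U_3$ has at most $403\Psi_n^f$ elements.

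Fix $q$ and $R$, and let $r=A_R(q)$. If $r\le1/4$, then $\Pr[U_1\cup U_2\subseteq R]\le(2r)^2\le r$. If $r\ge1/4$, we use $\sum_{j\notin R}\sigma^f_j(K)\ge1-r$ to get
$$\Pr[U_3\subseteq R]\le e^{-2(1-r)}\le r.$$
The last inequality holds at $r=1/4$ and at $r=1$, and between them by convexity. So (1) holds. ∎

**Running Time.** Algorithm 1 may certify lightness using any upper bounds on the weighted sensitivities. If these bounds sum to at most $\Psi'$, it stores at most $\Psi'/\theta+1$ keys, and properties 2 and 3 are unchanged. For $f(x)=|x|^p$ with fixed $p\ge1$, scaled Lewis weights of the stored keys (Cohen and Peng, 2015) give $\Psi'=O(d^{\max(1,p/2)})$. The expected time is then $n\cdot\mathrm{poly}(d/\theta)$.

**Distributed Algorithms.** Each server runs Algorithm 1 and sends its weighted survivors to a coordinator, which resumes tossing on their union. A key that is light on its own server is light among all the keys. The whole protocol is therefore one game, and its output is exact.

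**Remark 3.3.** These proofs never use inner products. Any non-negative functions $f_1,\dots,f_n$, all of whose reweightings have total sensitivity at most $\Psi$, define a channel that can be simulated exactly with $100\Psi$ messages and shared randomness.

## 4 Exact Sets for $f(x)=|x|^p$

For $p=2$, the distribution in Theorem 1.2 is volume sampling. Inequality (1) then reduces to $\det M\le\lambda_{\min}(M)$ for $0\preceq M\preceq I$, which is the argument of Frenkel and Weiner (2015). For other $p$ we use an inequality for exterior products. Write $\|\omega\|_p^p$ for the sum of the $p$-th powers of the absolute coordinates of $\omega\in\Lambda^k\mathbb C^m$ in the standard basis.

**Lemma 4.1.** *For $0<p\le2$, $x\in\mathbb C^m$ and $\omega\in\Lambda^k\mathbb C^m$, we have $\|x\wedge\omega\|_p\le\|x\|_p\|\omega\|_p$.*

*Proof.* The coordinates of the product are $(x\wedge\omega)_S=\sum_{i\in S}\pm x_i\,\omega_{S\setminus i}$. For $p\le1$ the claim follows from the subadditivity of $t^p$.

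For $p=2$ all three norms are unitarily invariant, so we may take $x$ to be a multiple of $e_1$, where the claim is immediate.

For $1<p<2$ we use the multilinear Riesz–Thorin theorem (Bergh and Löfström, 1976, Theorems 4.4.1 and 5.1.1). It says that a complex bilinear map with norm at most $1$ as a map $\ell_1\times\ell_1\to\ell_1$ and as a map $\ell_2\times\ell_2\to\ell_2$ has norm at most $1$ as a map $\ell_p\times\ell_p\to\ell_p$. ∎

*Proof of Theorem 1.2.* Let $\Delta(R)=\sum_{S\subseteq R,\,|S|=d}|\det K_S|^p$, so that $\Pr[U\subseteq R]=\Delta(R)/\Delta([n])$. Fix a query $q$. We claim that for $j\notin R$,
$$\Delta(R)\,f_j(q)\le\big(\Delta(R\cup\{j\})-\Delta(R)\big)\,Z_R(q).\tag{5}$$

This is clear if $f_j(q)=0$. Otherwise, let $b_2,\dots,b_d$ be a basis of $K_j^\perp$. The matrix $M=[q,b_2,\dots,b_d]$ is invertible, and row $j$ of $KM$ is $(\langle K_j,q\rangle,0,\dots,0)$. Put
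$$x=K_Rq,\qquad\omega=K_Rb_2\wedge\dots\wedge K_Rb_d,$$
with $\omega=1$ if $d=1$.

The $d\times d$ minors of $K_RM$ are the coordinates of $x\wedge\omega$. The $d\times d$ minors of $K_{R\cup\{j\}}M$ that use row $j$ are, up to sign, the coordinates of $\langle K_j,q\rangle\,\omega$. Thus
$$|\det M|^p\Delta(R)=\|x\wedge\omega\|_p^p,\qquad|\det M|^p\big(\Delta(R\cup\{j\})-\Delta(R)\big)=f_j(q)\|\omega\|_p^p.$$
Since $\|x\|_p^p=Z_R(q)$, Lemma 4.1 gives (5).

If $\Delta(R)=0$, then (1) is trivial. Otherwise $K_R$ has rank $d$, so $Z_R(q)>0$. Then (5) says that $\Delta(R)/Z_R(q)$ does not decrease when a key is added to $R$. Adding all the remaining keys gives $\Delta(R)/\Delta([n])\le Z_R(q)/Z(q)$, which is (1). ∎

If $K$ has smaller rank, we apply the theorem within its row space. As a consequence, averaging many heads produces the same matrices for every $p\le2$.

**Corollary 4.2.** *Fix the numbers of queries and keys, and let $0<p\le2$. The convex hull of the $|x|^p$ attention matrices of head dimension $d$ equals the convex hull of the row-stochastic $0/1$ matrices with at most $d$ non-zero columns.*

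*Proof.* Theorem 1.2 writes an attention matrix as an average of row-stochastic matrices with at most $d$ non-zero columns. Each of these is an average of $0/1$ matrices of the same kind. Conversely, such a $0/1$ matrix is realized by using distinct standard basis vectors as the keys of its non-zero columns, zero as every other key, and basis vectors as queries. ∎

For softmax with $d=1$, the corresponding hull was determined by Raikova (2026).

**Remark 4.3 (the case $p>2$).** For $d\ge2$, take three unit vectors at mutual angles of $120^\circ$ in the plane of $e_1,e_2$, together with $e_3,\dots,e_d$. Using each key as its own query shows that the total sensitivity is at least $3/(1+2^{1-p})+d-2>d$. So $d$ keys do not suffice.

Next take $\lceil d^{p/2}\rceil$ independent uniform unit vectors. Then $\mathbb E\sum_{\ell\ne j}|\langle K_\ell,K_j\rangle|^p=O_p(1)$, so Jensen's inequality gives expected total sensitivity $\Omega_p(d^{p/2})$. With Lemma 2.1 and Theorem 3.1, the worst-case size of an exact set is $\Theta_p(d^{p/2})$.

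## 5 Finding the Weights for a Query

### 5.1 A limitation of renormalization

Theorem 3.1 shows that the rule $\pi_j=w_jf_j/Z_w$ has small bias. It cannot in general be made exact, however the weights are drawn.

**Proposition 5.1.** *Let $f(x)=|x|^p$ with $p>0$, and suppose that the functions $f_1,\dots,f_n$ are linearly independent. Let $w\ge0$ be random. Suppose that for every query $q$ we have $Z_w(q)>0$ almost surely and $\mathbb E[w_jf_j(q)/Z_w(q)]=A_j(q)$ for all $j$. Then almost surely every $w_j$ is positive.*

*Proof.* Let $q,q'$ be queries at which every $f_j$ is positive. Then $\mathbb E[w_j/Z_w(q)]=1/Z(q)$. Multiplying by $f_j(q')$ and summing over $j$ shows that
$$\xi=\frac{Z_w(q')\,Z(q)}{Z_w(q)\,Z(q')}$$
has mean $1$. By symmetry, so does $1/\xi$. Since $\xi+1/\xi\ge2$ with equality only at $1$, we get $\xi=1$ almost surely.

Apply this to a countable dense set of $q'$. By continuity, $Z_w$ is almost surely a positive multiple of $Z$. Linear independence then makes all the $w_j$ equal and positive. ∎

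If $p$ is not an even integer, the hypothesis holds for any pairwise non-parallel keys in dimension $d\ge2$. Indeed, $f_j$ is the only one of the functions that fails to be smooth at a generic point of $K_j^\perp$. So for $p=1$, renormalization needs all $n$ keys although $d$ suffice. For even $p$, the hypothesis holds for suitable $\binom{d+p-1}{p}$ keys, since $p$-th powers of linear forms span the forms of degree $p$.

### 5.2 Polynomial attention

In the Generalized Attention Problem of Kannan et al. (2024), the scores are $\langle\psi(q),\phi(K_j)\rangle^2$, where $\phi,\psi$ map into $\mathbb R^D$ and take $O(D)$ time to evaluate. This includes $f(x)=x^p$ for even $p$, with $D\le d^{p/2}$. The next result is a constructive version of the Frenkel–Weiner bound in this setting, at the cost of a constant factor.

**Theorem 5.2.** *For these scores, an exact set of $O(D)$ keys can be drawn in one pass, in $n\cdot\mathrm{poly}(D)$ time and $\mathrm{poly}(D)$ workspace. Afterwards, $\pi(q)$ can be computed for any query in $O(D^2)$ time from $O(D^2)$ stored words.*

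We use the matrix partial coloring theorem of Reis and Rothvoss (2020), in the deterministic form of Lau et al. (2024, Theorem 1.1). There are absolute constants $c,C>0$ with the following property. Given positive semidefinite $N\times N$ matrices $B_1,\dots,B_m$ with $\sum_iB_i\preceq I$ and $m\ge CN$, one can find in polynomial time a vector $x\in[-1,1]^m$ that has at least $cm$ entries in $\{\pm1\}$ and satisfies $\|\sum_ix_iB_i\|\le C\sqrt{N/m}$. The second stage below is their sparsification scheme, made unbiased.

*Proof.* Write $k_j=\phi(K_j)$, and write $q$ for $\psi(q)$. Discard keys with $k_j=0$. Let $\Sigma=\sum_jk_jk_j^T$ and $\Sigma_w=\sum_jw_jk_jk_j^T$.

*Stage 1.* This is Carathéodory's reduction with random steps. Store each arriving key with weight $1$. Whenever more than $D(D+1)/2$ keys are stored, find $v\ne0$ supported on them with $\sum_jv_jk_jk_j^T=0$. Taking traces shows that $v$ has entries of both signs. So $\{t:w+tv\ge0\}$ is a bounded interval with $0$ in its interior.

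Replace $w$ by $w+tv$, where $t$ is a random endpoint of this interval with mean zero. This removes a key. At the end of the pass we have weights $w^0$ with $\mathbb E[w^0_j]=1$ and $\Sigma_{w^0}=\Sigma$.

*Stage 2.* Work in the range of $\Sigma$ and start from $w=w^0$. Suppose $s$ keys remain, and let
$$P_j=w_j\,\Sigma_w^{-1/2}k_jk_j^T\Sigma_w^{-1/2}.$$
Form $\lfloor s/2\rfloor$ disjoint pairs $(j_i,j'_i)$ of remaining keys. Apply the partial coloring theorem to the block-diagonal matrices $B_i=\mathrm{diag}(P_{j_i},P_{j_i'})$. Draw one uniform sign $\zeta$. For each $i$, multiply $w_{j_i}$ by $1+\zeta x_i$ and $w_{j_i'}$ by $1-\zeta x_i$.

This step preserves expectations. For either sign, it removes a key from each pair with $|x_i|=1$, and it changes the quadratic form $\Sigma_w$ by a factor $1\pm O(\sqrt{D/s})$. Repeat until $s\le C'D$. Since $s$ falls geometrically, the relative errors sum to at most $1/3$ when the constant $C'$ is large enough. The result satisfies
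$$\mathbb E[w\mid w^0]=w^0,\qquad\tfrac12\Sigma\preceq\Sigma_w\preceq\tfrac32\Sigma\ \text{ in every outcome}.$$

*The weights.* Run Stage 2 twice, independently given $w^0$, to obtain $w$ and $w'$. Let $U$ be the union of their supports, and store these weighted keys together with $\Sigma$. Given $q$, compute $Z=q^T\Sigma q$, $z=Z_w(q)/Z$ and $z'=Z_{w'}(q)/Z$. Output
$$\pi_j(q)=\frac{1+z-z'}2\cdot\frac{w_jf_j(q)}{Z_w(q)}+\frac{1+z'-z}2\cdot\frac{w'_jf_j(q)}{Z_{w'}(q)}.$$
Because $|z-z'|\le1$, this is a probability vector on $U$.

We have $\mathbb E[z'\mid w^0,w]=1$. So the conditional expectation of the first term is
$$\frac z2\cdot\frac{w_jf_j(q)}{zZ}=\frac{w_jA_j(q)}2.$$
Its full expectation is $A_j(q)/2$, and the second term is symmetric. ∎

**Keeping the Large Scores in Every Draw.** During the pass, hold aside the at most $D/\varepsilon$ keys whose leverage score among the keys seen so far is at least $\varepsilon$. Leverage scores only decrease as keys arrive, and we send a key to Stage 1 when its score falls below $\varepsilon$. The keys still held at the end form the universal set of Kannan et al.

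Give each of these keys its true score $A_j(q)$, and divide the remaining mass using Theorem 5.2 on the other keys. This takes $O(D/\varepsilon)$ keys and $O(D^2/\varepsilon)$ time per query, the same bounds as theirs. Every large score is now correct in every draw, and every other score is correct in expectation.

### 5.3 General score functions

Draw independent standard exponential variables $E_1,\dots,E_n$. For a query $q$, the index that maximizes $f_j(q)/E_j$ has distribution $A(q)$. This is the classical Gumbel-max rule. Let $\pi(q)$ be the point mass at that index, breaking ties arbitrarily. Let $U$ consist of all keys that attain the maximum for some query, as in the multi-objective samples of E. Cohen (2015).

Then $U$ is exact, and $\pi(q)$ is computed from the stored keys and their $E_j$ alone. The set can be maintained in one pass, because removing a key that is never a maximizer does not change $\max_jf_j(q)/E_j$. Our contribution is a bound on its size.

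**Theorem 5.3.** *If $\Psi=\Psi^f$ is finite, this set has $\mathbb E|U|=O(\Psi^2\log2\Psi)$.*

*Proof.* Write $\sigma_j=\sigma_j^f(K)$ and discard keys with $\sigma_j=0$. Put $s=\sum_j\sigma_j\le\Psi$, $\mu_j=\sigma_j/s$ and $g_j=f_j/\sigma_j$. Then
$$g_j\le Z\quad\text{and}\quad Z=s\,\mathbb E_{j\sim\mu}[g_j].\tag{6}$$

Take a Poisson process of rate $1$ on $(0,\infty)$ and give its points independent labels from $\mu$. Define $E_j$ so that label $j$ first appears at time $E_j/\mu_j$. These are independent standard exponentials. Then $|U|$ is the number of points $(t,j)$ that *win*, meaning that they maximize $g_j(q)/t$ for some query. By the Mecke formula,
$$\mathbb E|U|=\int_0^\infty\rho(t)\,dt,$$
where $\rho(t)$ is the probability that an extra point at time $t$, with a fresh label, wins.

Say that $j$ *stands out* from a list $B$ of labels if some query has $g_j(q)>0$ and $g_j(q)\ge2\Psi g_\ell(q)$ for all $\ell\in B$. In any list, at most $2\Psi$ entries stand out from the rest. Otherwise, keep $\lfloor2\Psi\rfloor+1$ of them. With weights $1/\sigma_j$, each has sensitivity at least $1/2$ in the shorter list, which contradicts Lemma 2.2.

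Let $\beta(B)$ be the probability that a fresh label stands out from $B$. Suppose $B$ lists the labels in a time interval of length $L$. By exchangeability, as in the sampling lemma of Gärtner and Welzl (2001),
$$\mathbb E[\beta(B)]\le\mathbb E\left[\frac{2\Psi}{|B|+1}\right]\le\frac{2\Psi}L.\tag{7}$$
A winner at time $t$ stands out from the labels in $(0,t/(2\Psi)]$. Hence $\rho(t)\le4\Psi^2/t$.

For large $t$ we need a stronger bound. Cut time into intervals of length $L=8\Psi^2$, and call an interval *good* if its list has $\beta(B)\le1/(2\Psi)$. By (7) and Markov's inequality, the intervals are good independently with probability at least $1/2$. For a good interval and any query, (6) gives
$$Z\le s\Big(\beta(B)\,Z+2\Psi\max_{\ell\in B}g_\ell\Big)\le\frac Z2+2\Psi^2\max_{\ell\in B}g_\ell.$$

Put $t_0=32\Psi^4$. If one of the first $i$ intervals is good, then for every query some point has ratio at least $Z/(4\Psi^2iL)=Z/(it_0)$. Since $g_j\le Z$, no point after time $it_0$ wins. Thus $\rho(t)\le2^{-i}$ for $t>it_0$. With $h=\lceil4\log_2(2\Psi)\rceil$,
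$$\mathbb E|U|\le\int_0^{ht_0}\min\left(1,\frac{4\Psi^2}t\right)dt+t_0\sum_{i\ge h}2^{-i}=O(\Psi^2\log2\Psi).\qquad∎$$

We leave open whether, for every $f$, exact weights can be computed from the optimal $O(\Psi^f)$ stored keys and a comparable amount of side information.
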